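\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bt}{\bar\tau}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\dist}{dist}

\title{The critical window for non-monotone influence in the\\
Cucker--Smale model with a variable time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cucker--Smale model with one bounded time-dependent delay and a
positive, bounded, continuous influence function $\psi$ that need not be
monotone. We prove that the condition
$\int_0^\infty\min_{[r,\lambda r]}\psi\,dr=\infty$ guarantees flocking for all
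numbers of agents, delays and initial data if and only if $\lambda\geq3$. For a
fixed number $N$ of agents, the critical ratio is $1$ if $N\le3$, $2$ if $N=4$
and $3$ if $N\geq5$. For $N\geq 4$ and below the critical ratio, flocking can
fail with a smooth $\psi$ and a delay that is arbitrarily small together with
its derivative.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34D05, 34K20, 92D50.

\section{Introduction}

In the Cucker--Smale model \cite{CS}, agents average their velocities with
weights that depend on their distances through an influence function $\psi$.
For nonincreasing $\psi$, all solutions flock as soon as
$\int_0^\infty\psi=\infty$ \cite{HL}. Flocking with transmission delays was
first obtained under conditions involving the delay or the initial data, see
for instance \cite{CH,PT}. Rodriguez Cartabia \cite{RC} then showed that, for
nonincreasing $\psi$, the same divergence suffices for every constant delay.

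Continelli \cite{C1} extended this result to variable delays and to functions
$\psi$ that are not monotone, under the hypothesis
\begin{equation}\label{run}
\int_0^\infty\min_{[0,r]}\psi\;dr=\infty .
\end{equation}
Later work on delayed models with non-monotone influence also replaces $\psi$
by a nonincreasing minorant \cite{CCP1,C2,CCP2}, as does the earlier paper
\cite{H}. Without delay, Dietert and Shvydkoy \cite{DS} allow $\psi$ to vanish
at short range, provided that its tail has a nonincreasing, non-integrable
minorant. To our knowledge, \eqref{run} is still the weakest known sufficient
condition for the model of \cite{C1}.

Condition \eqref{run} lets a dip of $\psi$ count at all larger distances. We
ask how much of the interval $[0,r]$ really matters. We show that the window
$[r/3,r]$ is enough, and that $1/3$ cannot be increased once there are five
agents.

\medskip
Let $N\geq2$ agents have positions $x_i\in\R^d$ and velocities $v_i\in\R^d$,
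evolving for $t>0$ by
\begin{equation}\label{cs}
x_i'(t)=v_i(t),\qquad
v_i'(t)=\sum_{j\neq i}a_{ij}(t)\big(v_j(t-\tau(t))-v_i(t)\big),
\end{equation}
where
\[
a_{ij}(t)=\frac1{N-1}\,\psi\big(|x_i(t)-x_j(t-\tau(t))|\big).
\]
Throughout, $\psi:[0,\infty)\to(0,\infty)$ is continuous with
$K:=\sup\psi<\infty$, the delay $\tau:[0,\infty)\to[0,\bt]$ is continuous for
some $\bt>0$, and the initial data are continuous functions on $[-\bt,0]$. We
write
\[
r_{ij}=|x_i-x_j|,\qquad d_X=\max_{i,j}r_{ij},\qquad d_V=\max_{i,j}|v_i-v_j|.
\]

\begin{defn}
A solution of \eqref{cs} \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$ as
$t\to\infty$.
\end{defn}

For $\lambda\geq1$ consider the condition
\begin{equation}\tag{$H_\lambda$}
\int_0^\infty\min_{[r,\lambda r]}\psi\;dr=\infty .
\end{equation}
It becomes stronger as $\lambda$ grows, it follows from \eqref{run} for every
$\lambda$, and $(H_1)$ says that $\int_0^\infty\psi=\infty$. Set
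\[
\lambda_2=\lambda_3=1,\qquad \lambda_4=2,\qquad \lambda_N=3\quad(N\geq5).
\]
We prove the two theorems below.

\begin{thm}[Flocking]\label{pos}
Suppose that $\psi$ satisfies $(H_\lambda)$, either with $\lambda=3$ or with
some $\lambda>\lambda_N$. Then, in any dimension and for any $\bt$, every
solution of \eqref{cs} flocks. More precisely, there are positive constants
$d^*,C,c$, which may depend on $N$ and on the initial data, such that
\[
d_X(t)\le d^*,\qquad d_V(t)\le Ce^{-ct},\qquad t\geq-\bt .
\]
\end{thm}

\begin{thm}[Sharpness]\label{neg}
Suppose that either
\begin{enumerate}
\item[(a)] $N\geq4$ and $1\le\lambda<\lambda_N$, or
\item[(b)] $N\geq2$ and $\lambda=1$.
\end{enumerate}
Then there is a positive $\psi\in C^\infty$, bounded together with each of its
derivatives and satisfying $(H_\lambda)$, with the following property. For
every $d\geq1$ and $\varepsilon>0$ there are a continuous delay
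$0\le\tau\le\varepsilon$ and a solution of \eqref{cs} such that
\[
\liminf_{t\to\infty}\frac{d_X(t)}{t}>0,\qquad \limsup_{t\to\infty}d_V(t)>0 .
\]
In case (a), the delay is moreover Lipschitz with $|\tau'|\le\varepsilon$.
\end{thm}

The theorems decide whether $(H_\lambda)$ guarantees flocking of $N$ agents for
every pair $(N,\lambda)$ except $(4,2)$, which we leave open. In the examples
of Theorem \ref{neg}, the initial velocities have a common drift of order
$1/\varepsilon$, while their differences do not depend on $\varepsilon$.

\begin{oss}
Condition $(H_3)$ is strictly weaker than \eqref{run}. The function
$\psi(r)=e^{-r}+\sin^2\log(1+r)$ satisfies $(H_3)$, because $\log3<\pi$. It
equals $e^{-r}$ at the points $r=e^{k\pi}-1$, so every nonnegative
nonincreasing minorant of its tail is integrable.
\end{oss}

\begin{oss}
The counterexamples are one-dimensional, and they are caused by the variation
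of the delay. Indeed, for $d=1$ and constant $\tau$, condition $(H_1)$ implies
flocking. To see this, put $\Psi(y)=\int_0^y\psi(|s|)\,ds$. As in the undelayed
case \cite{HKPZ}, the quantities
\[
v_i(t)-\frac1{N-1}\sum_{j\ne i}\Psi\big(x_j(t-\tau)-x_i(t)\big)
\]
are constant for $t\geq\tau$. Let $R$ bound the speeds and let $i$ be the
leftmost agent at time $t$. Then
$\Psi(d_X(t)-\tau R)\le C+(N-2)\Psi(\tau R)$. So $d_X$ is bounded, and
$d_V\to0$ as in Section \ref{s3}. For $\tau\equiv0$, condition $(H_1)$ suffices
in every dimension, because $\int_0^\infty\psi(r_{ij})|v_i-v_j|\,dt<\infty$ by
\cite[inequality (10)]{DS}.
\end{oss}

Section \ref{s2} contains a dissipation estimate and the geometric lemma from
which the ratios $1,2,3$ arise. Theorem \ref{pos} is deduced in Section
\ref{s3}. In Section \ref{s4} we prove Theorem \ref{neg}. The main point there
is that the single function $\tau$ can make any chosen agent copy the velocity
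of any other, while leaving the remaining agents almost undisturbed.

\section{Preliminaries}\label{s2}

Fix a solution of \eqref{cs}. We use the maximum principle of
\cite[Lemmas 2.1 and 2.3]{C1}, whose proof needs only $0\le\psi\le K$.

\begin{lem}\label{max}
Let $T\geq0$ and $w\in\R^d$. For all $i$ and $t\geq T-\bt$, the number
$\langle v_i(t),w\rangle$ lies between the minimum and the maximum of
$\langle v_j(s),w\rangle$ over all $j$ and $s\in[T-\bt,T]$. In particular
$|v_i(t)|\le R:=\max_j\max_{[-\bt,0]}|v_j|$ for all $t\geq-\bt$.
\end{lem}

Let $I_n=[n\bt,(n+1)\bt]$. For $n\geq0$, let $M_n^\alpha$ and $m_n^\alpha$ be
the maximum and the minimum of the $\alpha$-th coordinate of $v_i(t)$ over all
$i$ and $t\in I_{n-1}$. Put
\[
\Delta_n=\sum_{\alpha=1}^d(M_n^\alpha-m_n^\alpha).
\]
By Lemma \ref{max}, $M_n^\alpha$ is nonincreasing, $m_n^\alpha$ is
nondecreasing, and $d_V\le\Delta_n$ on $I_n$. Set $L=14\bt R$ and
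\[
\mu(a,b)=\frac1K\min\{\psi(r):\ r\geq0,\ a-L\le r\le b+L\}\in(0,1],
\qquad 0\le a\le b .
\]

\begin{defn}
At a given time $s$, put $b_{ii}=1$, $b_{ij}=\mu(r_{ij}(s),r_{ij}(s))$ for
$i\neq j$, and $B_{ij}=\max_l b_{il}b_{lj}\geq b_{ij}$. For $\beta\in(0,1]$,
agents $p,q$ are \emph{$\beta$-linked} if $B_{pl}\geq\beta$ and
$B_{ql}\geq\beta$ for some $l$.
\end{defn}

This is a variant of the scrambling property of stochastic matrices
\cite{Haj}. The next proof begins by propagating a bound along paths, as in
\cite{CCP1,CCP2}.

\begin{lem}\label{diss}
There is $C_0=C_0(K,\bt,N)>1$ such that the following holds for $n\geq1$,
$s\in I_n$ and $\beta\in(0,1]$.
\begin{enumerate}
\item[(i)] If all pairs of agents are $\beta$-linked at time $s$, then
$\beta\Delta_n\le C_0(\Delta_n-\Delta_{n+7})$.
\item[(ii)] If, at time $s$, $B_{ij}\geq\beta$ and any two agents outside
$\{i,j\}$ are $\beta$-linked, then
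$\beta|v_i(s)-v_j(s)|\le C_0(\Delta_n-\Delta_{n+7})$.
\end{enumerate}
\end{lem}

\begin{proof}
We argue for one coordinate, omit its index, and sum over the coordinates at
the end. The functions $y_k=M_n-v_k$ are nonnegative for $t\geq(n-1)\bt$. Hence,
for $t\geq n\bt$ and $l\neq k$,
\begin{equation}\label{y}
y_k'(t)\geq-Ky_k(t)+a_{kl}(t)\,y_l(t-\tau(t)).
\end{equation}
In particular $e^{Kt}y_k(t)$ is nondecreasing for $t\geq n\bt$. If
$t\in[n\bt,(n+7)\bt]$, both $t$ and $t-\tau(t)$ are nonnegative and within
$7\bt$ of $s$. So $|x_k(t)-x_l(t-\tau(t))|$ is within $L$ of $r_{kl}(s)$, and
$a_{kl}(t)\geq Kb_{kl}/(N-1)$.

Let $h\in\{n,n+3\}$. For $t\in I_{h+2}$ we have
$y_l(t-\tau(t))\geq e^{-3K\bt}\max_{I_h}y_l$. Integrating \eqref{y} gives
\[
\min_{I_{h+3}}y_k\geq c_0\,b_{kl}\max_{I_h}y_l,\qquad
c_0:=e^{-5K\bt}\min\Big\{1,\frac{K\bt}{N-1}\Big\}.
\]
This also holds for $k=l$, by the monotonicity of $e^{Kt}y_k$. Let $p$ be an
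agent attaining $M_{n+7}$ on $I_{n+6}$. Using the inequality twice, we get
\begin{equation}\label{top}
M_n-M_{n+7}\geq c_0^2B_{pl}\,(M_n-v_l(s))\qquad\text{for all }l .
\end{equation}
Likewise, for an agent $q$ attaining $m_{n+7}$,
\begin{equation}\label{bot}
m_{n+7}-m_n\geq c_0^2B_{ql}\,(v_l(s)-m_n)\qquad\text{for all }l .
\end{equation}
Put $C_0=c_0^{-2}$. If $p,q$ are $\beta$-linked, which is always so when $p=q$,
we add \eqref{top} and \eqref{bot} for a suitable $l$ and find
\[
\beta(M_n-m_n)\le C_0\big[(M_n-M_{n+7})+(m_{n+7}-m_n)\big].
\]
This proves (i), and also the estimate for (ii) when $p,q\notin\{i,j\}$. If
$p\in\{i,j\}$, use \eqref{top} with $l=i,j$ and
$|v_i(s)-v_j(s)|\le\max\{y_i(s),y_j(s)\}$. If $q\in\{i,j\}$, use \eqref{bot} in
the same way.
\end{proof}

We measure the size of the group by a function $F$, paired with a continuous
weight $\omega$:
\[
\begin{array}{lll}
N\le3:\quad & F=d_X, & \omega(r)=\mu(r,r);\\[3pt]
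N=4: & F=\min_i\max_j r_{ij},\quad & \omega(r)=\mu(r,2r);\\[3pt]
N\geq5: & F=d_X, & \omega(r)=\max\{\mu(r/3,r),\ \mu(r/2,r)^2\}.
\end{array}
\]
In all cases $d_X\le2F$.

\begin{lem}\label{geom}
For $n\geq1$ and $s\in I_n$ there is a pair $i\ne j$ with $r_{ij}(s)=F(s)$ and
\[
\omega(F(s))\,|v_i(s)-v_j(s)|\le C_0(\Delta_n-\Delta_{n+7}).
\]
\end{lem}

\begin{proof}
We check the hypotheses of Lemma \ref{diss}(ii) with $\beta=\omega(F)$, all
quantities being taken at time $s$. Any pair with $r_{ij}=F$ has
$B_{ij}\geq\beta$. For $N\le3$ nothing more is needed.

\emph{Case $N=4$.} Choose $i\neq j$ with $F=r_{ij}=\max_lr_{il}$. Call distinct
agents $k,l$ far if $r_{kl}\geq F$. Then $b_{kl}\geq\beta$, because
$r_{kl}\le2F$. By the definition of $F$, every agent is far from some other
agent. If the remaining agents $p,q$ are $\beta$-linked, the pair $i,j$ works.
Otherwise they are not far from each other, and no agent is far from both. So
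one of them, say $p$, is far from $i$, and $q$ is far from $j$. Then $r_{ip}=F$
and $j,q$ are $\beta$-linked, so the pair $i,p$ works.

\emph{Case $N\geq5$.} Choose $i\ne j$ with $r_{ij}=F$, and distinct
$p,q\notin\{i,j\}$. Each of $p,q$ is at distance at least $F/2$ from $i$ or from
$j$. Hence $B_{pi},B_{qi}\geq\mu(F/2,F)^2$, and it remains to show that $p,q$
are $\mu(F/3,F)$-linked. If $r_{pq}\geq F/3$, take $l=q$. If both are at
distance at least $F/3$ from $i$, or both from $j$, take that agent as $l$. If
none of these alternatives held, the triangle inequality would give
$r_{ij}<3\cdot F/3$, which is false.
\end{proof}

The second term in $\omega$ for $N\geq5$ is what allows us to reach the
endpoint $\lambda=3$, although the delay widens every window by $L$ on each
side.

\begin{lem}\label{div}
Under the hypotheses of Theorem \ref{pos}, $\int_0^\infty\omega=\infty$.
\end{lem}

\begin{proof}
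If $N\le4$, then $\lambda>\lambda_N$, and
$[r-L,\lambda_Nr+L]\subset[r-L,\lambda(r-L)]$ for large $r$. The claim follows.

If $N\geq5$, then $(H_3)$ holds, so $g(r)=K^{-1}\min_{[r,3r]}\psi$ is not
integrable. Suppose that $\omega$ is integrable. Then so are $\mu(r,2r)^2$ and
$\mu(r,3r)$. For $r+L\le\sigma\le(3r-L)/2$ we have
$\mu(\sigma,2\sigma)\geq g(r)$. Squaring and integrating in $\sigma$ gives
\begin{equation}\label{small}
g(r)\le Cr^{-1/2}\qquad\text{for large }r .
\end{equation}
For $r\geq L$, the intervals $[r,3r]$ and $[r+2L,3r+6L]$ cover $[r,3r+4L]$, so
\[
\mu(r+L,3(r+L))\geq\min\{g(r),g(r+2L)\}.
\]
For $r\in J_k=[3^k,3^{k+1}]$, the window $[r,3r]$ contains $3^{k+1}$. Splitting
it at that point shows that $g$ is, on $J_k$, the minimum of a nondecreasing
and a nonincreasing function. Thus every set $\{r\in J_k:g(r)>h\}$ is an
interval, and $g(r+2L)>h$ on all of it except a part of length at most $2L$.
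Integrating in $h$, we obtain for large $k$
\[
\int_{J_k}g\le\int_{J_k}\mu(r+L,3(r+L))\,dr+2L\max_{J_k}g .
\]
By \eqref{small} the right-hand side is summable in $k$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{pos}}\label{s3}

\begin{proof}
Following the idea of Ha and Liu \cite{HL}, we compare the loss of velocity
spread with a primitive of the weight. The functions $F$ and $r_{ij}$ are
Lipschitz on $[0,\infty)$. Almost everywhere on the set $\{F=r_{ij}\}$ we have
$|F'|=|r_{ij}'|\le|v_i-v_j|$. Lemma \ref{geom} therefore gives
\[
\omega(F)|F'|\le C_0(\Delta_n-\Delta_{n+7})\qquad
\text{a.e.\ on }I_n,\quad n\geq1 .
\]
Integrating and summing over $n$, we get
\[
\int_{F(\bt)}^{F(t)}\omega(r)\,dr\le7C_0\bt\Delta_0,\qquad t\geq\bt .
\]
By Lemma \ref{div}, $F$ is bounded, so $d_X\le d^*$ for some $d^*$. All pairs
are then $\beta$-linked at all times, with $\beta=\mu(0,d^*)>0$. Lemma
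\ref{diss}(i) gives $\Delta_{n+7}\le(1-\beta/C_0)\Delta_n$ for $n\geq1$. Since
$d_V\le\Delta_n$ on $I_n$, the decay is exponential.
\end{proof}

\section{Proof of Theorem \ref{neg}}\label{s4}

We take $d=1$, since a solution on a line is also a solution in $\R^d$. We
treat case (a) first, and fix $\nu$ with $\lambda<\nu<\lambda_N$.

The function $\psi$ will contain \emph{walls} on the intervals
$\Lambda^k[1,\nu]$, with mass of order $1/k$. While the group crosses the
$k$-th wall, a typical velocity changes by $O(1/k)$. However, two agents, the
\emph{guards}, will feel the wall only through agents with nearly their own
velocity. Their velocities change by $O(1/k^2)$, which is summable. The guards
have to be replaced from time to time, and the delay is used to pass their
velocities on. The use of one-way interactions to preserve disagreement recalls
the examples for linear averaging in \cite{BHOT}. Here those interactions have
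to be produced by $\tau$ alone.

\subsection{A self-similar path}

A \emph{configuration} is a vector $X_1<\dots<X_N$, considered up to
translation. Agents $i,j$ are \emph{in contact} if $|X_i-X_j|\in[1,\nu]$.

\begin{defn}
A \emph{move} is a segment of configurations $X+su$, $0\le s\le\ell$, with
$\ell>0$ and $u\in\{0,1\}^N$, together with two \emph{guards} $p,q$. We require
that $u_p=0$, $u_q=1$ and that, along the whole segment, each guard is in
contact only with agents that have the same value of $u$ as that guard.
\end{defn}

Up to translation, shifting a set of agents to the left is the same as shifting
its complement to the right. So shifts of either sign are allowed.

\begin{lem}\label{ratchet}
Let $G$ be a set of at least two agents and let $z\notin G$. Consider a compact
segment of configurations along which only $z$ is displaced. Suppose that, at
each of its points, no agent of $G$ is in contact with an agent other than $z$,
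and that one of the following holds:
\begin{enumerate}
\item[(i)] $z$ is in contact with no agent of $G$;
\item[(ii)] some agent $o\notin G\cup\{z\}$ is not in contact with $z$.
\end{enumerate}
Then a finite chain of moves leads from one endpoint of the segment to the
other.
\end{lem}

\begin{proof}
The ordering and the absence of a contact are open conditions. By compactness,
it suffices to displace $z$ by a small amount $\delta$ near a given point of the
segment. Split $G$ into nonempty sets $G'$ and $G''$.

In case (i), shift $G'\cup\{z\}$ by $\delta$ and then $G'$ by $-\delta$. Take
one guard in $G'$ and the other in $G''$.

In case (ii), shift $G'\cup\{z\}$ by $\delta$, then $G''\cup\{z\}$ by $\delta$,
and then $G\cup\{z\}$ by $-\delta$. The guards are $o$ and a shifted member of
$G$. The first is in contact with no shifted agent. The second can be in
contact only with $z$, which is shifted with it.
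\end{proof}

\begin{lem}\label{path}
There are $\Lambda>\nu$, $\eta\in(0,1)$, an integer $J\geq1$, increasing
positive times $(t_n)_{n\in\Z}$ with $t_{n+J}=\Lambda t_n$, a continuous path
$X:(0,\infty)\to\R^N$ with $X'=u^n\in\{0,1\}^N$ on $(t_n,t_{n+1})$, and agents
$p_n,q_n$ with $u^n_{p_n}=0$ and $u^n_{q_n}=1$, such that the following holds.
With $X_{kl}=|X_k-X_l|$ for $k\ne l$ and $W=\bigcup_{m\in\Z}\Lambda^m[1,\nu]$,
\begin{enumerate}
\item[(P1)] $\eta t\le X_{kl}(t)\le t$;
\item[(P2)] $\dist(X_{kl}(t),W)\geq\eta t$ if $t\in[t_n,t_{n+1}]$,
$k\in\{p_n,q_n\}$ and $u^n_l\neq u^n_k$;
\item[(P3)] $|X_{ij}(t_n)-X_{kl}(t_n)|\geq\eta t_n$ if $\{i,j\}\neq\{k,l\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\nu<\lambda_N$, we can choose $0<a<h$ with $h+2a<1$ and
\[
2h>\nu-1\quad\text{if }N\geq5,\qquad\qquad h-a>\nu-1\quad\text{if }N=4 .
\]
Let $G=\{2,\dots,N-2\}$ if $N\geq5$, and $G=\{2,3\}$ if $N=4$. Start from a
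configuration $X^0$ with entries in $(-a,a)$, and apply Lemma \ref{ratchet} to
the following displacements.
\begin{enumerate}
\item Take agent $1$ to $-h$, then agent $N$ to $h+a$ and then, if $N\geq5$,
agent $N-1$ to $h$. No agent of $G$ has any contact, so (i) holds.
\item Take agent $N$ to $h+\nu+1$. If $N\geq5$, its distances from agents $1$
and $N-1$ differ by $2h>\nu-1$. It cannot be in contact with both, so (ii)
holds. If $N=4$ and (i) fails, then $X_4-X_1\geq1-a+h>\nu$, so (ii) holds with
$o=1$.
\item Take agent $1$ to $-\nu-1$. Here (ii) holds with $o=N$.
\end{enumerate}
Now the first and the last of the gaps $X_{i+1}-X_i$ exceed $\nu$. For a large
$\Lambda$, enlarge the gaps one at a time until the configuration is
$\Lambda X^0$. These are moves with guards $1$ and $N$, which have no contacts.
Since $X^0$ has diameter less than $1$, for $\Lambda$ large all distances along
the whole chain lie in $(\nu/\Lambda,\Lambda)$. This interval meets $W$ exactly
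in $[1,\nu]$.

These properties persist if we add a small vector $\zeta$ to all configurations
that precede the enlargement, and end at $\Lambda(X^0+\zeta)$. The gaps of each
vertex of the chain are an invertible affine function of the gaps of $\zeta$.
Distances between different pairs are different linear forms in the gaps.
Choosing $\zeta$ outside finitely many hyperplanes, we may thus assume that all
distances are distinct at each vertex.

Let the chain consist of $J$ moves, with data $(\ell_n,u^n,p_n,q_n)$ for
$0\le n<J$. Extend $u^n,p_n,q_n$ periodically to $n\in\Z$, and put
$\ell_{n+J}=\Lambda\ell_n$ and $t_n=\sum_{m<n}\ell_m$. Define $X$ by $X(0^+)=0$
and $X'=u^n$ on $(t_n,t_{n+1})$. Then $X(\Lambda t)=\Lambda X(t)$. Moreover,
$(\Lambda-1)X(t_0)=X(t_J)-X(t_0)$ equals $(\Lambda-1)X^0$ up to translation, so
$X$ follows the chain on $[t_0,t_J]$. Clearly $X_{kl}(t)\le t$. The other
inequalities hold on $[t_0,t_J]$ for small $\eta$ by compactness, and then
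everywhere by scaling.
\end{proof}

\subsection{The influence function}

Take $\chi_0\in C_c^\infty((1,\nu))$ with values in $[0,1]$, equal to $1$ on an
interval $[r_0,r_1]$ with $r_1>\lambda r_0$. Put
\[
\psi_1(r)=\frac1{1+r^2}+\sum_{k\geq1}\frac{\chi_0(r/\Lambda^k)}{r\log r},
\]
where the sum is understood to be zero for $r\le\Lambda$. The sum vanishes
outside $W$. For $r\in\Lambda^k[r_0,r_1/\lambda]$ we have
$\min_{[r,\lambda r]}\psi_1\geq c/(k\Lambda^k)$. Hence $\psi_1$ satisfies
$(H_\lambda)$.

We now add thin spikes, on which the delay will act. Let $\theta=1+\eta/6$ and
choose an integer $Q$ with $\theta^{Q-1}\geq4/\eta$. The \emph{colour} of $r>0$
is $\lfloor\log_\theta r\rfloor$ modulo $Q$. Two numbers whose ratio lies in
$[\theta,\theta^{Q-1}]$ have different colours.

Split $\Sigma=\{2,2^2,\dots,2^{QN^2}\}$ into sets $\Sigma_\gamma$ of $N^2$
elements, one for each colour $\gamma$, and put $P=2^{QN^2+2}$. By uniqueness of
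binary expansions, $\Sigma$ is a Sidon set modulo $P$: for
$\sigma_1,\dots,\sigma_4\in\Sigma$,
\begin{equation}\label{sidon}
\sigma_1+\sigma_2\equiv\sigma_3+\sigma_4\pmod P
\quad\Longrightarrow\quad\{\sigma_1,\sigma_2\}=\{\sigma_3,\sigma_4\}.
\end{equation}
Let $S$ be the set of integers $s\geq9$ whose residue modulo $P$ belongs to
$\Sigma_\gamma$, where $\gamma$ is the colour of $s$. Take
$\varphi\in C_c^\infty((-1,1))$ with values in $[0,1]$ and $\varphi(0)=1$, and
define
\[
\psi_2(r)=\sum_{s\in S}\frac{\log^2s}{s}\,\varphi\big((r-s)\log^4s\big),
\qquad\psi=\psi_1+\psi_2 .
\]
The spike at $s$ is supported within distance $1/8$ of $s$ and has integral at
most $2/(s\log^2s)$. Its $k$-th derivative is $O(s^{-1}\log^{2+4k}s)$. Thus
$\psi$ is positive and smooth, it is bounded together with each derivative, and
it satisfies $(H_\lambda)$.

\subsection{Copying a velocity}

Put $A=80P+2$, choose $V\geq\max\{A,A/\varepsilon\}$, and let $\bt=A/V$. We
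start the system at time $t_{n_0}$, with $n_0$ large, and translate time at the
end. Below, the constants $c,C>0$ and those implicit in $O(\cdot)$ do not depend
on $n_0$ or on time.

The initial velocities are the constants $v_k=V+u_k^{n_0-1}$. The initial
positions satisfy $x_k'=v_k$ and $x_k(t_{n_0})=Vt_{n_0}+X_k(t_{n_0})$. By Lemma
\ref{max}, all velocities remain in $[V,V+1]$. Hence the error
\[
\E(t)=\max_k|x_k(t)-Vt-X_k(t)|
\]
is $1$-Lipschitz. We say that the delay is \emph{admissible} up to a given time
if, until then, it is Lipschitz and
\[
\frac1{2V}\le\tau\le\frac AV,\qquad|\tau'|\le\frac AV,\qquad
\E(t)\le\frac{\eta t}{10}.
\]
For $k\neq l$ write
\[
\xi_{kl}(t)=x_l(t-\tau(t))-x_k(t),\qquad\rho_{kl}=|\xi_{kl}|,\qquad
f_{kl}(t)=v_l(t-\tau(t))-v_k(t).
\]
Then $|f_{kl}|\le1$ and
\begin{equation}\label{xi}
v_k'=\frac1{N-1}\sum_{l\neq k}\psi(\rho_{kl})f_{kl},\qquad
\xi_{kl}'=f_{kl}-\tau'\,v_l(t-\tau).
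\end{equation}
While the delay is admissible, (P1) gives, for $n_0$ large,
\begin{equation}\label{rho}
|\rho_{kl}-X_{kl}|\le2\E+A+1\le\frac{\eta t}4,\qquad
\frac{\eta t}2\le\rho_{kl}\le2t .
\end{equation}
In particular each $\xi_{kl}$ has a constant sign, opposite to that of
$\xi_{lk}$. Also $|v_l'|\le Ct^{-1}\log^2t$, and
\begin{equation}\label{size}
\psi_1(\rho_{kl})\le\frac C{t\log t},\qquad
|v_l(t-\tau(t))-v_l(t)|\le\frac{C\log^2t}{t}.
\end{equation}
If in addition $\tau'$ is constant on $[t,t']$ and equal to $0$ or $\pm A/V$,
then
\begin{equation}\label{thin}
\Big|\int_t^{t'}\psi_2(\rho_{kl})f_{kl}\,ds\Big|
\le\Big|\int_{\rho_{kl}(t)}^{\rho_{kl}(t')}\psi_2(r)\,dr\Big|
\le\frac{C(1+t'-t)}{t\log^2t}.
\end{equation}
Indeed, if $\tau'=0$, then $f_{kl}=\xi_{kl}'$ and the first inequality is an
equality. If $\tau'=\pm A/V$, then $|\xi_{kl}'\pm A|\le2$, so $\rho_{kl}$ is
monotone and $|f_{kl}|\le|\rho_{kl}'|$. The second inequality holds because at
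most $C(1+t'-t)$ spikes meet the interval of integration.

\begin{lem}\label{copy}
Let $n_0$ be large and $n\geq n_0$. Put $T=t_n$, $\Gamma=\log T$ and
$m=\lceil T/\Gamma\rceil$. Suppose that the delay is admissible up to
$T_1\in[T,T+Nm]$, that $\tau(T_1)=1/V$ and that $\E(T)\le\eta T/20$. Then, for
any $i\neq j$, the delay has an admissible extension up to $T_2=T_1+m$ such
that $\tau(T_2)=1/V$ and
\[
|v_i(T_2)-v_j(T_1)|\le C\Gamma^{-2},\qquad
|v_k(T_2)-v_k(T_1)|\le C\Gamma^{-2}\quad(k\neq i).
\]
\end{lem}

\begin{proof}
Since $m=o(T)$ and $\E$ is $1$-Lipschitz, the bound $\E\le\eta T/10$ holds
automatically on $[T,T_2]$. By \eqref{rho}, every point within $1/4$ of a value
taken by $\rho_{kl}$ on this interval is within $\eta T/3$ of $X_{kl}(T)$. By
(P1) and (P3), two such points that belong to different unordered pairs lie in
$[\eta T/2,2T]$ and differ by at least $\eta T/3$. The ratio of the larger to
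the smaller is in $[\theta,\theta^{Q-1}]$, so \emph{they have different
colours}.

We perform $m$ cycles of unit length. Each begins and ends with $\tau=1/V$ and
has three phases.

\emph{Search.} Tentatively let $\tau'=A/V$ for a time $1/40$. Then $\rho_{ij}$
runs monotonically through an interval of length at least $(A-2)/40=2P$. For
large $T$, this interval contains a half-open interval of length $P$ and of a
single colour $\gamma$. The latter contains $N^2$ points of $S$, with distinct
residues modulo $P$. We call them candidates. An ordered pair $(k,l)\neq(i,j)$
\emph{spoils} the candidate $s$ if $\dist(\rho_{kl},S)\le1/4$ at the time when
$\rho_{ij}=s$.

Suppose that $(k,l)$ spoils two candidates $s_1\neq s_2$, and let $s_1',s_2'$ be
the corresponding nearest points of $S$. Let $\kappa=\pm1$ be the sign of
$\xi_{kl}\xi_{ij}$. Since $|\xi_{kl}'-\xi_{ij}'|\le4$,
\[
|(s_1'-s_2')-\kappa(s_1-s_2)|\le\frac12+\frac4{40}<1 ,
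\]
so the integer on the left is zero. By \eqref{sidon}, modulo $P$ we have
$s_1'\equiv s_1$ if $\kappa=1$, and $s_1'\equiv s_2$ if $\kappa=-1$. In both
cases $s_1'$ has colour $\gamma$, which forces $(k,l)=(j,i)$. Then $\kappa=-1$,
and the congruence $s_2\equiv s_1'$ shows that $s_2$ is determined by $s_1$.

So $(j,i)$ spoils at most two candidates, and every other pair at most one. In
total at most $N(N-1)<N^2$ candidates are spoiled. We stop the search when
$\rho_{ij}$ equals an unspoiled candidate $s$, and discard the rest of the
tentative solution.

\emph{Tracking.} For a time $1/40$, define the delay by
\[
\tau'(t)=\frac{f_{ij}(t)}{v_j(t-\tau(t))}.
\]
Here $|\tau'|\le1/V$, so $1/(2V)\le\tau\le A/V$. The coupled system for
$(x,v,\tau)$ is solved by steps of length at most $1/(2V)$. On each step the
delayed values are known Lipschitz functions of $t-\tau$, so the system is an
ordinary differential equation with a locally Lipschitz right-hand side, and
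its solution stays bounded. By \eqref{xi}, $\rho_{ij}\equiv s$. Every other
$\rho_{kl}$ has speed at most $3$, so it stays at distance more than
$1/4-3/40>1/8$ from $S$. Thus in this phase $\psi_2(\rho_{kl})=0$ for all
$(k,l)\neq(i,j)$.

\emph{Return.} Bring $\tau$ back to $1/V$ with slope $\pm A/V$, which takes time
at most $1/20$. Keep it constant for the rest of the cycle.

By \eqref{size} and \eqref{thin}, each $v_k$ with $k\neq i$ changes by
$O(1/(T\Gamma))$ in one cycle. This gives the second assertion. The same
estimates show that $D=v_i-v_j$ changes by $O(1/(T\Gamma))$ in the search and in
the return. During tracking, \eqref{size} gives
\[
D'=-\frac{\log^2s}{(N-1)s}\,D+O\Big(\frac1{T\Gamma}\Big),\qquad
\frac{\log^2s}{s}\geq\frac{c\Gamma^2}{T}.
\]
So one cycle replaces $|D|$ by at most $e^{-c\Gamma^2/T}|D|+C/(T\Gamma)$. After
$m$ cycles, $|D(T_2)|\le e^{-c\Gamma}+C\Gamma^{-2}=O(\Gamma^{-2})$. Together
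with the bound on the change of $v_j$, this gives the first assertion.
\end{proof}

We describe the operation of Lemma \ref{copy} by saying that $i$ \emph{copies}
$j$. If $i=j$, nothing is done.

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{neg}(a)]
Set
\[
\delta_n=\max\big\{|v_{p_{n-1}}(t_n)-V|,\ |v_{q_{n-1}}(t_n)-V-1|\big\}.
\]
By induction on $n\geq n_0$, we construct a delay that is admissible up to $t_n$
and satisfies
\begin{equation}\label{ind}
\tau(t_n)=\frac1V,\qquad\E(t_n)\le\frac{\eta t_n}{20},\qquad
\delta_n\le C_1\sum_{k=n_0}^{n-1}\frac1{\log^2t_k}.
\end{equation}
The constant $C_1$ is found below and does not depend on $n_0$. Since $t_k$
grows geometrically, the last bound gives $\delta_n\le\eta/80$ for all $n$, once
$n_0$ is large. For $n=n_0$ we only have to set $\tau(t_{n_0})=1/V$.

Assume \eqref{ind}, and let $T,\Gamma,m$ be as in Lemma \ref{copy}. Note that
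$cT\le t_{n+1}-T\le CT$. Put $w_0=v_{p_{n-1}}(T)$ and $w_1=v_{q_{n-1}}(T)$.

\emph{Step 1: changing the guards.} If $p_n\neq q_{n-1}$, let $p_n$ copy
$p_{n-1}$, and then let $q_n$ copy $q_{n-1}$. If $p_n=q_{n-1}$, first let an
agent outside $\{p_{n-1},q_{n-1}\}$ copy $q_{n-1}$, and then proceed in the same
way with that agent in place of $q_{n-1}$. Finally, let each agent
$k\notin\{p_n,q_n\}$ copy $p_n$ if $u_k^n=0$, and $q_n$ if $u_k^n=1$. These are
at most $N+1$ operations. They end at a time $T'\le T+(N+1)m<t_{n+1}$, and
\begin{equation}\label{reset}
|v_k(T')-w_{u_k^n}|\le C\Gamma^{-2}\qquad\text{for all }k .
\end{equation}

\emph{Step 2: following the path.} Let $\tau=1/V$ on $[T',t_{n+1}]$. As long as
$\E(t)\le\eta t/10$, estimates \eqref{size}, \eqref{thin} and \eqref{reset} give
\begin{equation}\label{coast}
|v_k(t)-w_{u_k^n}|\le C\Gamma^{-1}\qquad\text{for all }k .
\end{equation}
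Hence $|v_k-V-u_k^n|\le\delta_n+C\Gamma^{-1}\le\eta/40$, and
\[
\E(t)\le\frac{\eta T}{20}+(N+1)m+\frac{\eta(t-T)}{40}.
\]
For $n_0$ large, the right-hand side is strictly less than $\eta t/10$, and it
is at most $\eta t_{n+1}/20$ at $t=t_{n+1}$. By continuity, the delay is
admissible up to $t_{n+1}$, and the first two conditions in \eqref{ind} hold for
$n+1$.

\emph{Step 3: the loss of the guards.} Let $k\in\{p_n,q_n\}$, $l\neq k$ and
$t\in[T',t_{n+1}]$. If $u_l^n\neq u_k^n$, then $\rho_{kl}\notin W$ by (P2) and
\eqref{rho}, so $\psi_1(\rho_{kl})\le CT^{-2}$. If $u_l^n=u_k^n$, then
$|f_{kl}|\le C\Gamma^{-1}$ by \eqref{coast} and \eqref{size}. In both cases
\[
\psi_1(\rho_{kl})\,|f_{kl}|\le\frac C{T\Gamma^2}.
\]
With \eqref{thin}, this shows that $v_k$ changes by at most $C\Gamma^{-2}$ on
$[T',t_{n+1}]$. By \eqref{reset}, $\delta_{n+1}\le\delta_n+C_1\Gamma^{-2}$ for a
constant $C_1$ independent of $n$ and $n_0$. The induction is complete.

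The resulting delay satisfies $0<\tau\le\varepsilon$ and
$|\tau'|\le\varepsilon$. Moreover $d_V(t_n)\geq1-2\delta_n\geq1/2$ for all
$n\geq n_0$, and $d_X(t)\geq\eta t-2\E(t)\geq\eta t/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}(b)]
Here the delay simply jumps over the peaks of $\psi$. Let $\delta=1/(10N^2)$.
Choose a smooth $1$-periodic function $\psi_*\not\equiv0$ with values in
$[0,1]$ that vanishes at distance at least $\delta$ from $\Z$. Then
$\psi(r)=e^{-r}+\psi_*(r)$ satisfies $(H_1)$. Take
$V\geq\max\{N,1/\varepsilon\}$, $\bt=1/V$ and the initial data
\[
v_i(s)=V+i,\qquad x_i(s)=iY+(V+i)s,
\]
with $Y$ large. All velocities stay in $[V,V+N]\subset[V,2V]$.

For fixed $t$ and $i\ne j$, the map $\sigma\mapsto x_j(t-\sigma)-x_i(t)$ on
$[0,\bt]$ is monotone, has speed at least $V$, and has a range of length at most
$2$. So it is within $2\delta$ of $\Z$ on a set of measure at most $8\delta\bt$.
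Since $8\delta N^2<1$, there is $\sigma_t\in[0,\bt]$ that avoids these sets for
all pairs. It can be chosen knowing only the solution up to time $t$. For
$t'\in[t,t+\delta/N]$, all the numbers $x_j(t'-\sigma_t)-x_i(t')$ are then at
distance more than $\delta$ from $\Z$.

Put $T_k=k\delta/N$ and $\tau(0)=0$. On $[T_k,T_{k+1}]$, let $\tau$ go linearly
from its current value to $\sigma_{T_k}$ in time $2^{-k-1}\delta/N$, and then
stay constant. The term $\psi_*$ acts only during these transitions, whose
total length is $\delta/N$. So it changes each velocity by at most $\delta$.

As long as $|v_i-V-i|\le1/4$ for all $i$, the arguments of $\psi$ are at least
$Y-2+t/2$. So the term $e^{-r}$ changes each velocity by at most $2Ne^{2-Y}$,
which is less than $1/8$ for large $Y$. Since $\delta+1/8<1/4$, the bound
$|v_i-V-i|\le1/4$ holds for all times. Therefore $d_V(t)\geq1/2$ and
$d_X(t)\geq t/2$.
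\end{proof}

\begin{thebibliography}{99}

\bibitem{BHOT} V.~D. Blondel, J.~M. Hendrickx, A. Olshevsky and J.~N.
Tsitsiklis, Convergence in multiagent coordination, consensus, and flocking,
\emph{Proc. 44th IEEE Conference on Decision and Control} (2005), 2996--3000.

\bibitem{CH} Y.-P. Choi and J. Haskovec, Cucker--Smale model with normalized
communication weights and time delay, arXiv:1608.06747.

\bibitem{CCP1} C. Cicolani, E. Continelli and C. Pignotti, First and
second-order Cucker--Smale models with non-universal interaction, time delay and
communication failures, \emph{J. Dynam. Differential Equations} (2025),
doi:10.1007/s10884-025-10452-4.

\bibitem{CCP2} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus
and flocking under decaying persistent excitation on rooted digraphs,
arXiv:2608.27263.

\bibitem{C1} E. Continelli, Asymptotic flocking for the Cucker--Smale model with
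time variable time delays, arXiv:2206.11770.

\bibitem{C2} E. Continelli, A note on the Cucker--Smale model with time delay
and communication failures, arXiv:2501.17743.

\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE
Trans. Automat. Control} 52 (2007), 852--862.

\bibitem{DS} H. Dietert and R. Shvydkoy, On Cucker--Smale dynamical systems with
degenerate communication, arXiv:1903.00094.

\bibitem{HKPZ} S.-Y. Ha, J. Kim, J. Park and X. Zhang, Complete cluster
predictability of the Cucker--Smale flocking model on the real line, \emph{Arch.
Ration. Mech. Anal.} 231 (2019), 319--365.

\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker--Smale
flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009),
297--325.

\bibitem{Haj} J. Hajnal, Weak ergodicity in non-homogeneous Markov chains,
\emph{Proc. Cambridge Philos. Soc.} 54 (1958), 233--246.

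\bibitem{H} J. Haskovec, Flocking in the Cucker--Smale model with self-delay and
nonsymmetric interaction weights, arXiv:2108.03725.

\bibitem{PT} C. Pignotti and E. Tr\'elat, Convergence to consensus of the
general finite-dimensional Cucker--Smale model with time-varying delays,
arXiv:1707.05020.

\bibitem{RC} M. Rodriguez Cartabia, The Cucker--Smale model with time delay,
arXiv:2008.09530.

\end{thebibliography}

\end{document}
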